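# A Square-Root Capacity Law for Sample Invariant Ball Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyper-dimensional function encoding (HDFE) represents an object by the center of the smallest ball containing the features of its samples. We determine, up to logarithmic factors, how much such a code can hold. To distinguish all sets of at most $k$ points from a universe of $n\ge k^{56}$ points, the code needs $\Omega(k^2\log n/\log^3k)$ coordinates. The bound holds for every feature map and every decoder, even with exact real arithmetic. The random features of HDFE nearly attain it, and they decode all continuous objects of covering number $k$ simultaneously.

The lower bound is a geometric theorem. In particular, for large $N$, any $N^{29}$ points of $\mathbb R^N$ include $O(\sqrt N\log N)$ points whose smallest enclosing ball contains a further point of the set. We also give two ways around the quadratic cost. On a universe of $k^2$ points, designed features need only $k^{3/2}\,\mathrm{polylog}\,k$ coordinates. On large universes, computing the ball first and projecting afterwards makes the code length nearly linear in $k$.

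## 1 Introduction

Point clouds, surfaces and graphs of functions reach a learning system through samples whose number and density vary. Yuan et al. (2024) ask for an encoder with four properties: (1) invariance to the sample distribution, (2) invariance to the sample size, (3) an output of fixed length, and (4) decodability. Their encoder, HDFE, maps each sample to a feature vector and reweights these vectors by an iterative refinement. The target of the refinement is the center of the smallest ball containing the vectors, which does not depend on how often a region is sampled.

The main question left open is *capacity*. Yuan et al. observe that HDFE underfits complex objects and ask how its capacity can be improved. Their decoding argument treats distant samples as noise and does not bound the required dimension. Better features, perhaps learned ones, might be hoped to store $k$ points in about $k$ coordinates.

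Existing capacity results fall into three categories, and none decides this question. (1) *Fixed superposition.* The theory of hyper-dimensional computing studies sums with prescribed weights (Thomas et al., 2021; Clarkson et al., 2023). In HDFE the weights depend on the features. (2) *Linear decoding.* Quadratic lower bounds are known for linear decoders (Garg et al., 2026). An HDFE code may be read by an arbitrary network. (3) *Unrestricted decoding.* Here linear size is possible: with the features $(x,x^2,\dots,x^{2k})$, a positive weighted average of $k$ points determines those points.

We show that the smallest ball itself imposes a quadratic cost. Below that dimension, whatever the features, some object contains a point whose deletion leaves the code exactly unchanged. Our contributions are as follows.

- We prove a nearly quadratic lower bound for all feature maps and all decoders. It assumes no randomness, normalization, continuity or margin.
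- We prove that HDFE decodes all objects of a given covering number in a dimension that matches this bound up to powers of $\log k$.
- We construct features of dimension $k^{3/2}\,\mathrm{polylog}\,k$ on universes of size $k^2$. Small and large universes therefore obey different laws.
- We show that projecting after the refinement gives nearly linear code length on the class of objects used in the lower bound.

## 2 Problem Definition and Methodology

For a nonempty compact $S\subset\mathbb R^N$, let $\mathrm{Ball}(S)$ be the smallest closed ball containing $S$, with center $c(S)$ and radius $r(S)$. We use the standard characterization: a ball containing $S$ equals $\mathrm{Ball}(S)$ exactly when its center lies in the convex hull of the points of $S$ on its boundary. If $S$ consists of unit vectors, this gives $r(S)^2=1-|c(S)|^2$. For a unit vector $v$ we then have

$$v\in \mathrm{Ball}(S)\iff \langle c(S),v\rangle\ge |c(S)|^2. \tag{1}$$

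An *object* is a nonempty compact subset $K$ of the unit ball $\mathbb B\subset\mathbb R^D$. Examples are the graph of an explicit function and the zero set of an implicit one. A feature map $E:\mathbb B\to\mathbb R^N$ defines the *ball encoder* $K\mapsto c(E(K))$. For finite objects, $E$ may be any map.

By the HDFE code we mean the normalized center

$$\mathbf F(K)=c(E(K))/|c(E(K))|.$$

This is the exact target of the refinement, and the object of the sample invariance theorem of Yuan et al. (2024).

**Definition 1 ($k$-Acute Set).** A finite set $V\subset\mathbb R^N$ is *$k$-acute* if $\mathrm{Ball}(S)\cap V=S$ for every $S\subset V$ with $1\le |S|\le k-1$.

For $k=3$ this says that all angles in $V$ are acute. If the condition fails at $z\in\mathrm{Ball}(S)\setminus S$, then $S$ and $S\cup\{z\}$ have the same ball. Hence **a ball encoder that distinguishes all nonempty sets of at most $k$ points of a finite universe maps that universe injectively onto a $k$-acute set.** Storing the radius as well does not change this.

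Sec. 2.1 gives the lower bound and Sec. 2.2 the matching upper bound. Secs. 2.3 and 2.4 give the two ways around it. The proofs are in the appendices. We write $\log$ for the base-two logarithm, and $c_0,c_1,C$ for positive absolute constants.

### 2.1 Arbitrary Features

**Theorem 1 (Dimension Lower Bound).** *Let $k\ge3$ and $n\ge k^{56}$. If $\mathbb R^N$ contains a $k$-acute set of $n$ points, then*

$$N\ge c_0\,\frac{k^2\log n}{\log^3 k}.$$

**Difficulty.** The usual route to a quadratic bound shows that most inner products have absolute value $O(1/k)$ and then applies a rank inequality. A $k$-acute set need not have this form. Its weights are positive, so large negative inner products can be harmless. It may also consist of clusters within clusters, at arbitrarily different scales.

**Method.** We work with the barycentric weights of the center, which are scale-free. First we pass to many blocks of points with nearly equal, nearly minimal radius. Inside a block, low dimension forces positive correlations. Adding a small group of correlated points then halves the weights of many other points. After $O(\log k)$ rounds, weights that would normally be about $1/k$ have fallen to $O(k^{-5})$.

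Each such weight yields an affine function that is negative at one point, nonnegative at almost all others, and tiny on average. A volume argument shows that $\mathbb R^N$ cannot support many of these functions. Appendix B gives the proof.

### 2.2 Fractional Power Features

After rescaling the input and output axes, the features of HDFE are

$$E(u)=N^{-1/2}\big(e^{i\langle\omega_j,u\rangle}\big)_{j=1}^N\in\mathbb C^N=\mathbb R^{2N},\qquad \omega_j\sim\mathcal N(0,\epsilon^{-2}I_D)\ \text{independently}. \tag{2}$$

We use the real inner product. Let $\mathcal K(k,\epsilon)$ be the class of objects covered by $k$ balls of radius $\epsilon$. We decode a vector $\mathbf G$ by thresholding:

$$\mathrm{Dec}(\mathbf G)=\{u\in\mathbb B:\ \langle \mathbf G,E(u)\rangle\ge 1/(6\sqrt k)\}.$$

**Theorem 2 (Uniform Decodability).** *Let $k\ge3$, $0<\epsilon\le1$ and $N\ge Ck^2D\log(k/\epsilon)$. With probability at least $0.9$, the following hold for all $K\in\mathcal K(k,\epsilon)$ simultaneously.*

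1. *$\mathbf F(K)$ is well defined, and $\mathbf F(S_i)\to\mathbf F(K)$ whenever the sample sets $S_i\subset K$ converge to $K$ in the Hausdorff distance $d_H$.*
2. *If $|\mathbf G-\mathbf F(K)|\le 0.1/\sqrt k$, then $K\subset\mathrm{Dec}(\mathbf G)$ and $d_H(\mathrm{Dec}(\mathbf G),K)\le\epsilon\sqrt{2\ln(200k)}$.*

The proof is in Appendix C. Let $N^*(k,D,\rho)$ be the least real dimension in which some ball encoder and some decoder recover every object of at most $k$ points to Hausdorff error $\rho$.

**Corollary 3 (Capacity Law).** *If $k\ge3$, $0<\rho\le1/6$ and $(3\rho)^{-D}\ge k^{56}$, then*

$$c_1\,\frac{k^2D\log(1/\rho)}{\log^3k}\ \le\ N^*(k,D,\rho)\ \le\ C\,k^2D\log(k/\rho).$$

*Proof.* By comparing volumes, a maximal $3\rho$-separated set $U\subset\mathbb B$ has at least $(3\rho)^{-D}$ points. Distinct nonempty subsets of $U$ are at Hausdorff distance greater than $2\rho$, so those of size at most $k$ need distinct codes. Theorem 1 applied to $E(U)$ gives the lower bound. Theorem 2 with $\epsilon=\rho/\sqrt{2\ln(200k)}$ gives the upper bound. ∎

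Thus, at fine resolution or in high input dimension, $N$ coordinates hold about $\sqrt{N/(D\log(1/\rho))}$ points in the worst case. Training the features can improve this only by a power of $\log k$.

### 2.3 Small Universes

Some lower bound on $n$ is clearly needed in Theorem 1, since one-hot features work in dimension $n$. One might expect the general answer to be about $\min(n,k^2)$, up to logarithms. This is false by a polynomial factor.

**Theorem 4 (Beyond the Square Root).** *For every $k\ge3$ there is a $k$-acute set of $k^2$ unit vectors in dimension $O(k^{3/2}\log^{10}k)$.*

For example, a ball encoder can store any $k$ cells of a $k\times k$ grid in $k^{3/2+o(1)}$ coordinates. The construction, in Appendix D, uses the positivity of the weights: positive inner products are below $1/k$, while negative ones are much larger in absolute value.

This asymmetry is essential. By the bound of Welch (1974), any $2N$ unit vectors in $\mathbb R^N$ include a pair whose inner product has absolute value at least $(2N)^{-1/2}$. In the dimension of Theorem 4, this is far above $1/k$ for large $k$.

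### 2.4 Refining Before Projecting

Theorem 1 constrains the space in which the ball is computed. It does not constrain the space in which the result is stored.

**Theorem 5 (Nearly Linear Code Length).** *Take $N=\lceil Ck^2D\log(k/\epsilon)\rceil$ in (2). With probability at least $0.9$ there is a linear map $P$ into $\mathbb R^{N'}$, with $N'=O(kD\log(k/\epsilon))$, such that every object $K$ of at most $k$ points can be recovered from $P\mathbf F(K)$ to Hausdorff error $\epsilon\sqrt{2\ln(200k)}$.*

The code $P\mathbf F(K)$ is still sample invariant. It is also still a weighted superposition, now of the features $PE(u)$. Only the weights are computed in the wider space. By Corollary 3, performing the two operations in the opposite order requires nearly quadratic length for every choice of $P$. The proof, in Appendix E, is a standard net argument, and we make no claim about decoding time.

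## 3 Applications

### 3.1 Explicit Functions

The lower bound persists for exact recovery of function values when the decoder is told the domain.

**Corollary 6 (Function Collisions).** *Let $k\ge3$, let $X$ be a metric space with $n\ge k^{56}$ points, and let $E:X\times\mathbb R\to\mathbb R^N$ be any map. If $N<c_0k^2\log n/\log^3k$, then there are two different $1$-Lipschitz functions, on a common domain of at most $k$ points, whose graphs have the same code.*

*Proof.* Suppose not. Fix a finite set $Y$ of more than $n^k$ reals in an interval shorter than the minimum distance in $X$. Choose $f:X\to Y$ uniformly at random. Every such function is $1$-Lipschitz.

Let $S\subset X$ with $1\le|S|\le k-1$, and let $x\notin S$. Given $f|_S$, at most one value of $f(x)$ puts $E(x,f(x))$ in the ball of the encoded graph of $f|_S$, because two such values would give a collision. There are at most $n^k$ pairs $(S,x)$, so some $f$ avoids all these events. Its encoded graph is a $k$-acute set of $n$ points, contradicting Theorem 1. ∎

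The two functions obtained in this way may be very close to each other.

### 3.2 Cleanup Memories and Retrieval

A cleanup memory returns the codeword nearest to a query. A minimal requirement is that a positive mixture of codewords be cleaned up to one of its own ingredients.

**Corollary 7 (Cleanup Capacity).** *Let $k\ge 3$ and let $V\subset\mathbb R^N$ have $n\ge k^{56}$ points. Suppose that for all $S\subset V$ with $|S|\le k$ and all $u\in\mathrm{conv}\,S$, every point of $V$ nearest to $u$ lies in $S$. Then $N\ge c_0k^2\log n/\log^3k$.*

*Proof.* Given $S$, let $S'$ consist of its points on the boundary of $\mathrm{Ball}(S)$. Apply the hypothesis to $S'$ and $u=c(S)$. Every point of $V\setminus S'$ is then farther than $r(S)$ from $c(S)$, so $V$ is $k$-acute. ∎

Wang et al. (2026) study the requirement that the centroid of each set of at most $k$ items be closer to all members than to all non-members. They leave a gap between dimensions $\Omega(k)$ and $O(k^2\log n)$.

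Their requirement implies ours. A mixture $u$ of $S$ is a convex combination of centroids of subsets of $S$ that contain its heaviest ingredient $x$. For $z\notin S$, the quantity $|u-z|^2-|u-x|^2$ is affine in $u$ and positive at each of those centroids. Hence, for Euclidean scores and $n\ge k^{56}$, Corollary 7 closes the gap up to a factor $\log^3k$.

### 3.3 Higher-Order Acute Sets

Let $\alpha_k(N)$ be the largest size of a $k$-acute set in $\mathbb R^N$, where $k\ge3$. By (1), unit vectors with pairwise inner products in $[-1/(2k),1/(2k)]$ are $k$-acute. Random sign vectors and Theorem 1 therefore give

$$\big\lfloor e^{c_1N/k^2}\big\rfloor\ \le\ \alpha_k(N)\ \le\ \max\big\{k^{56},\ e^{CN\log^3k/k^2}\big\}.$$

So the exponential growth rate of $k$-acute sets is $k^{-2}$, up to a factor $\log^3k$. The geometric statement in the abstract follows from Theorem 1 with $k=\lceil C\sqrt N\log N\rceil$.

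## 4 Related Work

### 4.1 Superposition codes

**Hyper-dimensional computing.** Vector function architectures (Frady et al., 2021) represent functions by sums of random Fourier features (Rahimi & Recht, 2007). Thomas et al. (2021) and Clarkson et al. (2023) give sufficient dimensions for decoding sums of random codewords. Theorem 2 combines the uniform kernel approximation of Rahimi and Recht with the optimality condition (1).

**Quadratic lower bounds.** The closest lower bound we know is due to Garg et al. (2026). For sufficiently large $n$, they show that linear decoding of $k$-sparse inputs needs dimension $\Omega(k^2\log(n/k)/\log k)$, using a rank inequality of Alon (2003). Their bound has a better logarithmic factor. It assumes one fixed linear probe per item, possibly followed by a threshold, while Theorem 1 allows any decoder. Related barriers occur for superimposed codes (D'yachkov & Rykov, 1982) and for uniform greedy recovery (Rauhut, 2008).

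### 4.2 Enclosing balls

**Acute sets.** Danzer & Grünbaum (1962) proved $\alpha_3(N)\le2^N$. Erdős & Füredi (1983) gave an exponential lower bound by a random construction, whose idea we use in Sec. 3.3. Gerencsér & Harangi (2019) proved $\alpha_3(N)\ge2^{N-1}+1$ and later improved the upper bound (2026). In the terminology of VanderZee et al. (2010), a set is $k$-acute when all its simplices with at most $k$ vertices are well-centered. We know of no earlier upper bound whose exponent decays nearly quadratically in $k$.

**Support estimation.** The smallest ball in feature space is also the hard-margin form of support vector data description (Tax & Duin, 2004), to which our results apply unchanged.

**Borrowed tools.** Lemma 12 uses the classical moment inequalities of Sidelnikov (1971) and Welch (1974). Lemma 11 uses Helly's theorem as in the proof of the centerpoint theorem. Theorem 4 starts from the classical ovoid code (see Calderbank & Kantor, 1986), and its passage from sets to weights follows the idea of Bilu & Linial (2006). The net argument for Theorem 5 follows Baraniuk et al. (2008).

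## 5 Conclusion

On large universes, a code obtained from the smallest enclosing ball holds about the square root of its length. HDFE already achieves this up to logarithms, so its worst-case capacity cannot be substantially improved by changing the features. It can be improved by computing the weights in a wider space than the one used for storage.

The lower bound concerns all point clouds simultaneously. It does not rule out smaller dimensions for typical objects, for connected surfaces, or for decoders allowed to miss some points. The factor $\log^3k$ and the exponent $56$ are probably not optimal. We do not know whether the exponent $3/2$ in Theorem 4 is optimal, or at which universe size the quadratic law begins.

# Appendix

## A Notation Table

| Symbol | Meaning |
|---|---|
| $k$ | number of points, or covering number, of an object |
| $n$ | size of the universe |
| $D$, $N$ | input dimension and feature dimension |
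| $c(A)$, $r(A)$ | center and radius of $\mathrm{Ball}(A)$ |
| $\Pi_A$ | orthogonal projection onto the affine hull of $A$ |
| $f_x^A(u)$ | barycentric coordinate of $\Pi_Au$ at the vertex $x\in A$ |
| $w_x(A)$ | weight of $x$ in the center, $f_x^A(c(A))$ |
| $g_x^A(u)$ | tilted weight, $w_x(A)-\eta f_x^A(u)$ |

We abbreviate $A\cup\{y\}$ to $A\cup y$. Other symbols are local to each appendix.

## B Proof of the Dimension Lower Bound

Let $V\subset\mathbb R^N$ be $k$-acute with $n\ge k^{56}$ points. For $3\le k<2^{12}$, Theorem 1 follows from the Danzer–Grünbaum bound $n\le2^N$ by taking $c_0$ small. Assume $k\ge2^{12}$ and put

$$\Lambda=\Big\lfloor\Big(\frac{k}{300\log k}\Big)^2\Big\rfloor\ge1,\qquad q=\Big\lfloor\frac{\log n}{56\log k}\Big\rfloor\ge1,\qquad Q=k^q.$$

It suffices to prove $N>q\Lambda$. Suppose otherwise, and pad with zero coordinates so that $N=q\Lambda$. Then

$$n\ge Q^{56},\qquad N+1\le qk^2/10\le Q^2. \tag{3}$$

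We fix the parameters

$$\kappa=\frac1{4k^2},\qquad \eta=\frac1{16k^2},\qquad \delta=k^{-5},\qquad m=Q^{41},\qquad B=Q^{10}.$$

### B.1 Barycentric Identities

Let $A\subset V$ with $1\le|A|\le k$. By Carathéodory's theorem, $c(A)$ is a strictly positive convex combination of an affinely independent set $A'\subset A$ on the boundary of $\mathrm{Ball}(A)$. Then $\mathrm{Ball}(A')=\mathrm{Ball}(A)$, and Definition 1 forces $A'=A$. So $A$ is a simplex with circumcenter $c(A)$.

The affine functions $f_x^A$ and $g_x^A$ of Appendix A are therefore well defined, and

$$w_x(A)>0,\qquad \sum_{x\in A}g_x^A(u)=1-\eta\quad\text{for all }u. \tag{4}$$

**Lemma 8 (Exchange).** *Let $x\in H\subset A\subset V$ with $|A|\le k$. For all $u\in\mathbb R^N$,*

$$w_x(H)=w_x(A)+\sum_{y\in A\setminus H}w_y(A)f_x^H(y),\qquad g_x^H(u)=g_x^A(u)+\sum_{y\in A\setminus H}g_y^A(u)f_x^H(y).$$

*Proof.* Since $\Pi_H\Pi_A=\Pi_H$ and $f_x^H$ is affine,

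$$f_x^H(u)=\sum_{y\in A}f_y^A(u)f_x^H(y)=f_x^A(u)+\sum_{y\in A\setminus H}f_y^A(u)f_x^H(y).$$

The point $\Pi_Hc(A)$ is equidistant from the points of $H$, so it equals $c(H)$. Taking $u=c(A)$ gives the first identity. Subtracting $\eta$ times the displayed identity gives the second. ∎

We also need formulas for adding one point. Let $1\le|H|\le k-1$ and $y\in V\setminus H$, and write $\tilde u=u-\Pi_Hu$. Then $\tilde y\ne0$, and

$$f_y^{H\cup y}(u)=\frac{\langle\tilde u,\tilde y\rangle}{|\tilde y|^2},\qquad w_y(H\cup y)=\frac{|y-c(H)|^2-r(H)^2}{2|\tilde y|^2}. \tag{5}$$

For the second formula, note that $c(H\cup y)=c(H)+w_y(H\cup y)\,\tilde y$, and equate the squared distances from this point to $y$ and to a point of $H$.

### B.2 Reduction to One Scale

**Lemma 9 (Blocks).** *There are $r>0$ and a set $W\subset V$, partitioned into $B$ blocks of size $m$, with two properties. Every block $Z$ has $r(Z)^2\le(1+\kappa)r^2$, and every $m$-point subset of $W$ has radius at least $r$.*

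*Proof.* Repeatedly remove from $V$ an $m$-point subset of smallest radius. This produces at least $Q^{15}>24k^2BN$ blocks, with radii $0<r_1\le r_2\le\cdots$. If $r_{i+B}^2\le(1+\kappa)r_i^2$ for some $i$, take blocks $i,\dots,i+B-1$ and $r=r_i$.

Otherwise the radius grows by a factor of at least $8$ every $24k^2B$ blocks, because $(1+\kappa)^{4k^2}\ge2$. The diameter of a set lies between its radius and twice its radius. We thus obtain differences $d_0,\dots,d_N$ of points of $V$ with $|d_{i+1}|\ge4|d_i|>0$.

All angles in $V$ are acute, so $0\le\langle y-x,x'-x\rangle\le|x'-x|^2$ for all $x,x',y\in V$. Hence $|\langle d_i,d_j\rangle|\le|d_i|^2$. The Gram matrix of the normalized $d_i$ therefore has entries of absolute value at most $4^{-|i-j|}$. It is strictly diagonally dominant, so these $N+1$ vectors are linearly independent in $\mathbb R^N$. This is impossible. ∎

Call $A$ *admissible* if it is a nonempty subset of one block and $|A|\le k-1$. Call $y\in W$ *near* $A$ if $|y-c(A)|^2\le(1+3\kappa)r^2$, and *far* from $A$ otherwise. The points of an admissible set are near it.

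**Lemma 10 (Most Points Are Far).** *Let $A$ be admissible. Fewer than $mQ$ points of $W$ are near $A$. If $y$ is far from $A$, then*

$$\tfrac12w_x(A)\le g_x^A(y)\le1\qquad\text{for all }x\in A. \tag{6}$$

*Proof.* Translate so that $c(A)=0$, and put $R^2=(1+3\kappa)r^2$. Let $\theta=G/|G|$, where $G$ is a standard Gaussian vector. If $G_1\ge2\sqrt q$ and $\sum_{i\ge2}G_i^2\le2N$, then $\theta_1\ge1/k$ by (3). Hence

$$\Pr(\theta_1\ge1/k)\ge\tfrac12(2\pi)^{-1/2}e^{-9q/2}\ge e^{-7q}\ge1/Q.$$

If at least $mQ$ points were near $A$, some unit vector $\theta$ would satisfy $\langle y,\theta\rangle\ge|y|/k$ for $m$ of them. For these points,

$$|y-R\theta/k|^2\le|y|^2-2R|y|/k^2+R^2/k^2\le R^2(1-k^{-2})=(1+3\kappa)(1-4\kappa)r^2<r^2.$$

The second inequality follows from convexity in $|y|\in[0,R]$. This contradicts Lemma 9.

Now let $y$ be far from $A$. By (5) and $|\tilde y|\le|y-c(A)|$,

$$w_y(A\cup y)\ge\frac12\Big(1-\frac{1+\kappa}{1+3\kappa}\Big)\ge\frac\kappa2=2\eta.$$

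Lemma 8 and (4) give $w_x(A)\ge w_y(A\cup y)f_x^A(y)$. Therefore $w_x(A)\ge2\eta f_x^A(y)$, whatever the sign of $f_x^A(y)$. This is the lower bound in (6). The upper bound then follows from (4). ∎

### B.3 A Common Tilt

The next lemma gives one point whose tilted weights control the average tilted weights, for all admissible sets at once.

**Lemma 11 (Common Tilt).** *There is $p_0\in\mathbb R^N$ such that, for all admissible $A$ and all $x\in A$,*

$$g_x^A(p_0)\ge\tfrac12w_x(A),\qquad g_x^A(p_0)\ge\frac1{|W|}\sum_{y\text{ far from }A}g_x^A(y)-\delta. \tag{7}$$

*Proof.* For each $A$, these inequalities define a convex set of points $p_0$. By Helly's theorem it suffices to satisfy them for any $N+1$ admissible sets.

Let $W'$ consist of the points far from all of those sets. Then $|W\setminus W'|\le(N+1)mQ\le mQ^3\le\delta|W|$. Take $p_0$ to be the mean of $W'$. Since $g_x^A$ is affine, (6) gives the first inequality. It also gives

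$$g_x^A(p_0)\ge\frac1{|W|}\sum_{y\in W'}g_x^A(y)\ge\frac1{|W|}\sum_{y\text{ far from }A}g_x^A(y)-\frac{|W\setminus W'|}{|W|},$$

which implies the second. ∎

Fix this $p_0$. By (4) and (7), $0<g_x^A(p_0)\le1$ for all admissible $A$ and all $x\in A$.

### B.4 Making Weights Small

Put $a=1/(20\sqrt\Lambda)$ and $j=\lceil2/a\rceil\le41\sqrt\Lambda$. Both $1/a$ and $j$ are at most $k$.

**Lemma 12 (Positive Correlations).** *Let $v,v'$ be independent, identically distributed unit vectors in $\mathbb R^N$. There is an integer $\ell\ge1$ with $2^\ell\le k$ such that*

$$\Pr\big(\langle v,v'\rangle\ge2^\ell a\big)\ge2^{-4q\ell}.$$

*Proof.* Write $t=\langle v,v'\rangle$. The matrix $\mathbb E[v^{\otimes q}(v^{\otimes q})^\top]$ is positive semidefinite with trace $1$. Its rank is at most $\binom{N+q-1}{q}\le(2e\Lambda)^q$, and its squared Frobenius norm is $\mathbb Et^{2q}$. Hence

$$\mathbb Et^{2q}\ge(2e\Lambda)^{-q}\ge(8a)^{2q}.$$

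Also $\mathbb Et^{2q+1}=|\mathbb Ev^{\otimes(2q+1)}|^2\ge0$. With $t_+=\max(t,0)$, it follows that

$$\mathbb Et_+^{2q+1}\ge\tfrac12\mathbb E|t|^{2q+1}\ge\tfrac12(8a)^{2q+1}.$$

If the probability bound failed for every $\ell\ge1$, we would have

$$\mathbb Et_+^{2q+1}\le(2a)^{2q+1}+\sum_{\ell\ge1}(2^{\ell+1}a)^{2q+1}2^{-4q\ell}\le2(2a)^{2q+1},$$

a contradiction. Finally, $t\le1$ forces $2^\ell\le1/a\le k$. ∎

Call $z\in W$ *light* if $g_z^A(p_0)\le\delta$ for some admissible set $A$ containing $z$.

**Lemma 13 (Amplification).** *At least half of the points of $W$ are light.*

*Proof.* We show that every subset $Y_0$ of a block with $|Y_0|\ge m/2$ contains a light point. Write $\gamma_y(H)=g_y^{H\cup y}(p_0)$. We maintain disjoint nonempty sets $H,Y\subset Y_0$ and an integer $L\ge0$ such that

$$|Y|\ge2^{-7qL}m/4,\qquad \gamma_y(H)\le2^{-L}\quad\text{for all }y\in Y. \tag{8}$$

Initially $H$ is a single point, $Y=Y_0\setminus H$ and $L=0$. We stop when $2^{-L}\le\delta$, at which time every point of $Y$ is light.

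Each round will increase $L$ and add $j$ points to $H$. There are thus at most $6\log k$ rounds. Every simplex used below has at most $2+6j\log k\le2+0.82k\le k-1$ vertices, so it is admissible.

*Finding correlated points.* Suppose $2^{-L}>\delta$. Then $|Y|\ge Q^{-35}m/4=Q^6/4$. For $y\in Y$ put

$$\tilde y=y-\Pi_Hy,\qquad v_y=\tilde y/|\tilde y|,\qquad b_y=\gamma_y(H)\,|\tilde y|>0.$$

Apply Lemma 12 to $v_y$, with $y$ uniform in $Y$, and let $\ell$ be the resulting integer. Note that

$$2^{-4q\ell}|Y|\ge Q^2/4\ge4j. \tag{9}$$

Among the ordered pairs $(z,y)$ with $\langle v_z,v_y\rangle\ge2^\ell a$, at least half satisfy $b_y\ge b_z$. So there are $z\in Y$ and $\Gamma\subset Y\setminus\{z\}$ with $|\Gamma|\ge2^{-4q\ell-1}|Y|-1\ge j$ such that

$$\langle v_z,v_y\rangle\ge2^\ell a\quad\text{and}\quad b_y\ge b_z\qquad\text{for all }y\in\Gamma.$$

*Reducing their weights.* Let $S\subset\Gamma$ have $j$ points, and put $A=H\cup z\cup S$. Apply Lemma 8 to $H\cup z\subset A$ at $p_0$, drop the positive term $g_z^A(p_0)$, and multiply by $|\tilde z|$. By (5),

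$$b_z\ge\sum_{y\in S}g_y^A(p_0)\,|\tilde y|\,\langle v_y,v_z\rangle=\sum_{y\in S}\frac{g_y^A(p_0)}{\gamma_y(H)}\,b_y\langle v_y,v_z\rangle\ge2^\ell a\,b_z\sum_{y\in S}\frac{g_y^A(p_0)}{\gamma_y(H)}.$$

The mean of $g_y^A(p_0)/\gamma_y(H)$ over $y\in S$ is therefore at most $1/(2^\ell aj)\le2^{-\ell-1}$.

Now average over $S$, writing $S=S'\cup y$. There is a set $S'\subset\Gamma$ of size $j-1$ such that, with $H'=H\cup z\cup S'$, the mean of $\gamma_y(H')/\gamma_y(H)$ over $y\in\Gamma\setminus S'$ is at most $2^{-\ell-1}$.

Let $Y'$ consist of the points of $\Gamma\setminus S'$ at which this ratio is at most $2^{-\ell}$. Markov's inequality and (9) give

$$|Y'|\ge\tfrac12\big(2^{-4q\ell-1}|Y|-j\big)\ge2^{-4q\ell-3}|Y|\ge2^{-7q\ell}|Y|.$$

Thus $(H',Y',L+\ell)$ satisfies (8), which completes the round. ∎

### B.5 The Rank Contradiction

For each light point $z$, fix an admissible set $A_z$ witnessing this, and put $h_z=g_z^{A_z}$. By (7), $w_z(A_z)\le2\delta\le\eta/2$. Since $h_z(z)=w_z(A_z)-\eta$, this bound together with (6) and (7) gives

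$$-1\le h_z(z)\le-\eta/2,\qquad 0\le h_z(y)\le1\ \text{ for }y\text{ far from }A_z,\qquad \sum_{y\text{ far from }A_z}h_z(y)\le2\delta|W|.$$

**A low-rank matrix.** Draw $T=Q^4$ light points $z_1,\dots,z_T$ independently and uniformly. By Lemmas 10 and 13, the probability that some $z_{i'}$ is near some $A_{z_i}$, with $i\ne i'$, is at most $T^2\cdot2Q/B=2/Q<1/2$.

For $i\ne i'$, the expectation of $h_{z_i}(z_{i'})\mathbf 1[z_{i'}\text{ is far from }A_{z_i}]$ is at most $4\delta$. By Markov's inequality, there is a draw for which the matrix $M_{ii'}=h_{z_i}(z_{i'})$ has these properties:

- its diagonal entries lie in $[-1,-\eta/2]$;
- its off-diagonal entries lie in $[0,1]$ and have mean at most $8\delta$;
- its rank is at most $N+1$, because each $h_z$ is affine.

**Counting column sums.** Put $s=2k^2$. For an $s$-subset $S\subset\{1,\dots,T\}$, let $M_S$ be the sum of the columns indexed by $S$. Then $\|M_S\|_\infty\le s$, and all negative coordinates of $M_S$ lie in $S$.

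Call $S$ *good* if $\sum_{i\ne i'\in S}M_{ii'}\le16\delta s^2$. At least half of all $s$-subsets are good. In a good set, the number of $i\in S$ with $\sum_{i'\in S\setminus\{i\}}M_{ii'}>\eta/4$ is at most

$$64\delta s^2/\eta=2048\,s/k\le s/2.$$

So at least $s/2$ coordinates of $M_S$ are at most $-\eta/4$.

Give the column space of $M$ the supremum norm. By the standard volume bound, its ball of radius $s$ is covered by at most $(1+20s/\eta)^{N+1}\le k^{5(N+1)}$ balls of radius $\eta/10$.

Suppose one covering ball contains $M_S$ for a good set $S$. Every $M_{S'}$ in that ball is within $\eta/5$ of $M_S$, so it is negative at $s/2$ specified coordinates. These indices must belong to $S'$. The fraction of $s$-subsets containing $s/2$ specified indices is at most $(s/T)^{s/2}\le Q^{-k^2}$. Summing over the covering balls and using (3),

$$\tfrac12\le k^{5(N+1)}Q^{-k^2}\le Q^{-k^2/2}.$$

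This is false. Hence $N>q\Lambda$, which proves Theorem 1. ∎

## C Proof of Uniform Decodability

**Kernel approximation.** Put $\tau=1/(200k)$ and $G(v)=e^{-|v|^2/(2\epsilon^2)}$. Since $N\ge D$, the matrix with rows $\omega_j$ has operator norm at most $3\sqrt N/\epsilon$ with probability at least $1-e^{-N/2}$. On this event $E$ is $(3/\epsilon)$-Lipschitz, and the error

$$v\mapsto\frac1N\sum_j\cos\langle\omega_j,v\rangle-G(v)$$

is $(4/\epsilon)$-Lipschitz.

The ball $|v|\le2$ has an $(\epsilon\tau/8)$-net of size at most $(1+32/(\epsilon\tau))^D$. By Hoeffding's inequality, the error at a net point exceeds $\tau/2$ in absolute value with probability at most $2e^{-N\tau^2/8}$. For $C$ large enough, with probability at least $0.9$, the Lipschitz bound holds and

$$|\langle E(u),E(u')\rangle-G(u-u')|\le\tau\qquad\text{for all }u,u'\in\mathbb B. \tag{10}$$

We work on this event.

**The center is not small.** Let $K\in\mathcal K(k,\epsilon)$, and write $c=c(E(K))=\sum_i\lambda_iE(u_i)$ as a finite convex combination with $u_i\in K$. Split the $u_i$ into $k$ groups of diameter at most $2\epsilon$. The squared masses of the groups sum to at least $1/k$, and $G\ge0$. So (10) gives

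$$|c|^2\ge e^{-2}/k-\tau\ge1/(9k). \tag{11}$$

In particular, $\mathbf F(K)$ is well defined.

**Sample invariance.** Let $S\subset S'$ be compact sets of features. Averaging the squared distance to $c(S')$ with the boundary weights of $c(S)$ gives

$$r(S)^2+|c(S)-c(S')|^2\le r(S')^2.$$

The radius is continuous in the Hausdorff distance. Hence $c(E(S_i))\to c(E(K))$, and (11) gives part 1.

**Decoding.** For $u\in K$, (1) and (11) give $\langle\mathbf F(K),E(u)\rangle\ge|c|\ge1/(3\sqrt k)$.

If $u\in\mathbb B$ is at distance at least $\epsilon\sqrt{2\ln(200k)}$ from $K$, then $G(u-u_i)\le\tau$ for all $i$. Therefore

$$\langle\mathbf F(K),E(u)\rangle\le2\tau/|c|\le0.03/\sqrt k.$$

An error of $0.1/\sqrt k$ moves neither bound across the threshold $1/(6\sqrt k)$. This proves part 2, and with it Theorem 2. ∎

## D Construction for Small Universes

Let $p\ge3$ be the smallest prime such that $k\le\theta^3p^2/12$, where $\theta=1/(50\ln p)$. By Bertrand's postulate, $p=O(k^{1/2}\log^{3/2}k)$. The universe is $\mathbb F_p^4$, of size $n=p^4\ge k^2$. Subsets of a $k$-acute set are $k$-acute, so it suffices to encode this universe.

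### D.1 The Base Code

We use the following classical fact (see Calderbank & Kantor, 1986). An elliptic quadric provides a set $O$ of $p^2+1$ nonzero vectors in $\mathbb F_p^4$ such that every linear hyperplane contains exactly $1$ or $p+1$ of them.

Let $(e_a)_{a\in\mathbb F_p}$ be unit vectors in $\mathbb R^{p-1}$ with pairwise inner products $-1/(p-1)$. Define

$$\phi(x)=(p^2+1)^{-1/2}(e_{o\cdot x})_{o\in O}.$$

Join distinct $x,y$ by an edge if exactly one $o\in O$ satisfies $o\cdot(x-y)=0$. Let $\mathsf A$ be the adjacency matrix, $J$ the all-ones matrix, and $\beta=1/(p^2+1)$.

If $o\cdot x=o\cdot y$ for exactly $\nu$ vectors $o$, then

$$\langle\phi(x),\phi(y)\rangle=\frac{\nu p-p^2-1}{(p-1)(p^2+1)}.$$

So the Gram matrix is

$$\beta J+(1-\beta)\Big(I-\frac{\mathsf A}{p-1}\Big). \tag{12}$$

Since $\sum_x\phi(x)=0$, its rows sum to zero. Every vertex therefore has degree $(p-1)(p^2+1)\le p^3$.

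The matrix (12) is positive semidefinite. For $\mu$ supported on at most $p^2$ points, this gives

$$\mu^\top\mathsf A\mu\le(p-1)\Big(|\mu|^2+p^{-2}\big(\textstyle\sum_x\mu_x\big)^2\Big)\le2p|\mu|^2.$$

As $\mathsf A$ is entrywise nonnegative, each principal submatrix of size at most $p^2$ has operator norm at most $2p$. Write $\deg(y,T)$ for the number of neighbors of $y$ in $T$. Since $2k\le p^2$, we obtain

$$\sum_{y\in S}\deg(y,T)^2\le4p^2|T|\qquad\text{whenever }|S|,|T|\le k. \tag{13}$$

### D.2 Random Relabeling

Take $t=\lceil5\theta^{-4}\log n\rceil$ independent uniform permutations $\pi_i$ of the universe, and put

$$E(x)=t^{-1/2}\big(\phi(\pi_1x),\dots,\phi(\pi_tx)\big).$$

These are distinct unit vectors in dimension at most $tp^3=O(k^{3/2}\log^{10}k)$. Their Gram matrix is (12) with $\mathsf A$ replaced by the mean $\bar{\mathsf A}$ of the $t$ relabeled adjacency matrices. Write $\deg_i$ for degrees in the $i$-th relabeled graph.

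**Lemma 14 (No Small Dense Pairs).** *With positive probability, all disjoint sets $S,T$ of size at most $k$ satisfy*

$$\mathbf 1_S^\top\bar{\mathsf A}\mathbf 1_T\le4\theta p\sqrt{|S||T|}.$$

*Proof.* Fix $T$ of size $\tau\ge1$ and an integer $\sigma\in[\tau,k]$. For $y\notin T$, call the pair $(i,y)$ *large* if $\deg_i(y,T)>\theta p\sqrt{\tau/\sigma}$. Call $y$ *heavy* if it belongs to more than $\theta^2t$ large pairs.

Condition on the restrictions of all $\pi_i$ to $T$. For each $i$, the number of values of $\pi_iy$ that make $(i,y)$ large is at most

$$\frac{\tau p^3}{\theta p\sqrt{\tau/\sigma}}\le\frac{p^2k}{\theta}\le\frac{\theta^2n}{12}.$$

Fix $b=\lceil\theta^2\tau\rceil$ points outside $T$, and expose their images one point at a time. At least $n/2$ values remain available in each permutation. Given the past, the $t$ pairs of the next point are therefore large independently, each with probability at most $\theta^2/6$. With $h=\lceil\theta^2t\rceil$, that point is heavy with probability at most

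$$\binom th(\theta^2/6)^h\le(e/6)^h\le2^{-\theta^2t}.$$

The probability that there are $b$ heavy points is thus at most $(n2^{-\theta^2t})^b\le n^{-4\tau}$. Summing over $T$ and $\sigma$ gives at most $\sum_{\tau\ge1}n^{1-3\tau}<1$. So with positive probability, every pair $(T,\sigma)$ has at most $\theta^2\tau$ heavy points.

On this event, let $S,T$ be disjoint and nonempty. By symmetry, assume $\tau=|T|\le\sigma=|S|\le k$. The pairs that are not large contribute at most $t\theta p\sqrt{\sigma\tau}$ to $\sum_i\sum_{y\in S}\deg_i(y,T)$.

There are at most $2\theta^2t\sigma$ large pairs with $y\in S$. By Cauchy–Schwarz and (13), they contribute at most

$$\sqrt{2\theta^2t\sigma\cdot4p^2\tau t}\le3t\theta p\sqrt{\sigma\tau}.$$

Adding the two contributions and dividing by $t$ proves the lemma. ∎

### D.3 The Code Is $k$-Acute

Fix permutations as in Lemma 14. Let $\mu\ge0$ have at most $k$ nonzero entries $\mu_1^*\ge\mu_2^*\ge\cdots$. By Cauchy–Schwarz,

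$$\int_0^\infty\sqrt{\#\{x:\mu_x>s\}}\,ds=\sum_i\mu_i^*(\sqrt i-\sqrt{i-1})\le|\mu|\sqrt{1+\ln k}. \tag{14}$$

Split the support of $\mu$ by independent fair coins, so that $\mu=\mu'+\mu''$. Since $\bar{\mathsf A}$ has zero diagonal, $\mu^\top\bar{\mathsf A}\mu=4\,\mathbb E[\mu'^\top\bar{\mathsf A}\mu'']$. Write $\mu'$ and $\mu''$ as integrals of the indicators of their level sets. Lemma 14, (14) and $|\mu'||\mu''|\le|\mu|^2/2$ give, for $\mu\ne0$,

$$\mu^\top\bar{\mathsf A}\mu\le8\theta p(1+\ln k)|\mu|^2\le0.48\,p\,|\mu|^2<(p-1)|\mu|^2. \tag{15}$$

Now let $1\le|S|\le k-1$, and write $c=c(E(S))=\sum_{x\in S}\mu_xE(x)$ as a convex combination. By (12) and (15), $|c|^2>\beta$. For $z\notin S$, (12) gives $\langle c,E(z)\rangle\le\beta$. By (1), $E(z)$ lies outside $\mathrm{Ball}(E(S))$. This proves Theorem 4. ∎

## E Projecting the Refined Code

We work on the event of Appendix C. Let $\mathcal F$ be the set of codes $\mathbf F(K)$ of objects with at most $k$ points. Each code is the normalization of a convex combination $\sum_{i=1}^k\lambda_iE(u_i)$ of norm at least $1/(3\sqrt k)$.

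Changing the parameters moves this combination by at most

$$\|\lambda-\lambda'\|_1+(3/\epsilon)\max_i|u_i-u_i'|,$$

and normalization multiplies distances by at most $6\sqrt k$. For $0<\xi<1$, the set $\mathcal F$ therefore has a $\xi$-net of size at most $(Ck/(\epsilon\xi))^{k(D+1)}$.

Take $\xi=k^{-3/2}/120$. By the lemma of Johnson & Lindenstrauss (1984), for a sufficiently large $N'=O(kD\log(k/\epsilon))$ there is a map $P$ that contracts distances in the net by a factor of at most $2$. It can be taken to be $\sqrt{2N/N'}$ times an orthogonal projection of rank $N'$, or the identity if $N'\ge2N$. We choose the constant in $N'$ large enough that also $\|P\|\le k$.

For $\mathbf F,\mathbf F'\in\mathcal F$, passing to the nearest net points gives

$$|\mathbf F-\mathbf F'|\le2|P\mathbf F-P\mathbf F'|+(2+4k)\xi\le2|P\mathbf F-P\mathbf F'|+0.05/\sqrt k.$$

Given $P\mathbf F(K)$, the decoder chooses any $\mathbf F'\in\mathcal F$ with the same projection and outputs $\mathrm{Dec}(\mathbf F')$. Part 2 of Theorem 2 gives the stated error. This proves Theorem 5. ∎
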